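# Converse and Separation Theorems for Statistical Learning Under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning agent observes the inputs of $n$ i.i.d. training pairs and receives $nR$ bits about their binary labels from an encoder that does not see the inputs. We determine the exact asymptotic trade-off between $R$ and the distribution-free minimax excess loss, for every class of classifiers of finite VC dimension $d$. The rate constraint multiplies the excess loss by $1/(1-2D(R))$, where $D$ is Shannon's Hamming distortion-rate function. This holds up to a relative correction of at most $5/\sqrt d$, which we characterize and which vanishes for homogeneous halfspaces. Up to that correction, no joint design improves on lossy source coding followed by ordinary learning. The converse rests on a dimension-free theorem: when the labels depend weakly on the inputs, $nR$ bits are worth $(1-2D(R))^2n$ uncompressed examples, whatever the class. We also extend the converse for weak dependence to arbitrary bounded losses and finite label alphabets.

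## I. Introduction

A classifier predicts a label $Y\in\{-1,1\}$ from an input $X$. In statistical learning it is chosen from a given class $\mathcal G$ using $n$ independent examples with an unknown distribution. It is judged by its *excess loss*, the amount by which its error probability exceeds the best possible in $\mathcal G$. This paper determines how much the excess loss must grow when the learner sees the inputs but receives only $nR$ bits about the labels, from an encoder that sees the labels alone.

Such a constraint is present whenever outcomes and features are recorded at different sites. The encoder could forward the first $nR$ labels, or it could compress all of them with a lossy source code. It could also compute some function of the label sequence tailored to $\mathcal G$, which the learner would decode jointly with the inputs. The basic question is what such a joint design can gain.

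This model is the Type II set-up of Raginsky [1], who proved achievability results and left converse theorems for future work. He had earlier proposed the minimax excess loss as the object of such theorems [2]. For distribution-free binary classification, the bound of [1] is at least $4D(R)$ whenever $\mathcal G$ contains a nonconstant classifier. Forwarding $nR$ labels already drives the excess loss to zero, so the actual trade-off appears at the scale $n^{-1/2}$. Wei, Mary and Dupraz [3] likewise obtained vanishing excess loss for polynomial regression, and they too left the converse open.

We show that, for every VC class, $\sqrt n$ times the minimax excess loss at rate $R$ converges to the value of a Gaussian decision problem. The rate enters that problem only through
$$\rho(R)=(1-2D(R))^2 .$$
The optimal encoder does not depend on the class. Two consequences hold up to a factor $1-5/\sqrt d$, and exactly for classes with a reflection symmetry. First, it is optimal to compress the labels for Hamming distortion and train on the reproductions as if they were correct. Second, over a binary symmetric channel it is optimal to send the labels uncoded.

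The closest earlier results concern inference about a fixed finite-dimensional parameter from compressed data [4]–[6]. The function $\rho$ is already implicit there, and in the exponent of Ahlswede and Csiszár [7] for testing against independence. Hadar, Liu, Polyanskiy and Shayevitz [8] proved that $k$ bits are worth $2k\ln2$ samples for estimating one correlation under squared error, even with interaction. Their constant is $\rho'(0)$. The Fisher information and divergence bounds in these works do not determine the excess loss of a classifier. Without compression, Kontorovich and Pinelis [9] found the exact asymptotics for the class of all classifiers on $d$ points. Gaussian limits of regret problems belong to Le Cam's theory [10], [11].

The new element is a comparison between an arbitrary block code and a smaller uncompressed sample, with an error that does not depend on the dimension of the problem. We first split the encoder's cells into subgaussian pieces, in the spirit of wringing [12] and low-entropy decompositions [13]. We then interpolate between the two experiments, as in proofs of channel universality [14], [15]. The interpolation is applied to an exponential moment of the payoff of a rule built by Maurey's sampling method [16]. Finally, a PAC-Bayesian step [17] turns this exponential moment into a learner.

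## II. Preliminaries and problem formulation

Let $\mathcal X$ be a standard Borel space, let $\mathcal Y=\{-1,1\}$, and let $\mathcal G$ be a countable class of measurable maps $\mathcal X\to\mathcal Y$. For a distribution $P$ of $Z=(X,Y)$, write $\mu$ for its $X$-marginal and $\nu(v)=\mathbb E_P[Yv(X)]$. The error probability of $g$ is $(1-\nu(g))/2$, so its excess loss is
$$\ell(\nu,g)=\tfrac12\Big(\sup_{g'\in\mathcal G}\nu(g')-\nu(g)\Big).$$
We use this formula for every finite signed measure $\nu$. With $\|\nu\|_{\mathcal G}=\sup_g|\nu(g)|$, we have
$$0\le \ell(\nu,g)\le\|\nu\|_{\mathcal G},\qquad |\ell(\nu,g)-\ell(\nu',g)|\le\|\nu-\nu'\|_{\mathcal G}.\tag{1}$$

The training pairs $Z^n$ are i.i.d. according to an unknown $P$ in a family $\mathcal P$. A *scheme of rate* $R\in(0,1]$ consists of an encoder $Y^n\mapsto J$, taking at most $2^{nR}$ values, and a learner $(X^n,J)\mapsto\widehat g\in\mathcal G$. Both may randomize privately. Our lower bounds also allow common randomness. The object of interest is
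$$\Delta_n(R;\mathcal G,\mathcal P)=\inf_{\text{schemes}}\ \sup_{P\in\mathcal P}\mathbb E\,\ell(\nu,\widehat g).$$
We omit $\mathcal P$ when it contains all distributions. We omit $R$ when $R=1$, which is the uncompressed problem.

Let $h$ be the binary entropy in bits, and define $D(R)\in[0,1/2]$ by $h(D(R))=1-R$. Put $\rho=\rho(R)=(1-2D(R))^2$. The inverse of $R\mapsto\rho(R)$ is
$$r(z)=1-h\Big(\frac{1-\sqrt z}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{z^j}{2j(2j-1)}.\tag{2}$$
It is convex, with slope greater than $1/2$. Also $\rho(R)>R$ for $0<R<1$; for example, $\rho(1/2)\approx0.608$.

The answer will be expressed through the following decision problem. Let $\mu$ be a distribution with finite support $S\subset\mathcal X$. Let $W_{\mu,\rho}$ be the centered Gaussian signed measure on $S$ for which $W_{\mu,\rho}(v)$ has variance
$$\Sigma_{\mu,\rho}(v)=\rho^{-1}\operatorname{Var}_\mu(v)+\mu(v)^2.\tag{3}$$
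Define
$$\gamma(\mu,\rho)=\inf_\phi\sup_\nu\mathbb E\,\ell\big(\nu,\phi(\nu+W_{\mu,\rho})\big),\qquad \Gamma(\mathcal G,\rho)=\sup_\mu\gamma(\mu,\rho).\tag{4}$$
Here $\nu$ ranges over signed measures on $S$, and $\phi$ over randomized $\mathcal G$-valued rules.

A larger covariance can be simulated by adding independent noise. Multiplying the noise by $c>0$ multiplies the value by $c$. Hence
$$\Gamma(\mathcal G,\rho)\le\Gamma(\mathcal G,\rho')\le\sqrt{\rho/\rho'}\,\Gamma(\mathcal G,\rho),\qquad \rho'\le\rho.\tag{5}$$

## III. Converse and separation theorems

### A. Notation, preliminaries and lemmas

We write $T=\sum_{i\le n}Y_i$, and $\mathrm{KL}$ for relative entropy in nats. For a distribution $\Pi$ on a finite class, $\Pi(e^{\lambda\nu})$ means $\sum_g\Pi(g)e^{\lambda\nu(g)}$.

We use the minimax theorem in the following form [10]. In a dominated experiment with finitely many decisions and a nonnegative loss, the minimax risk is the supremum of the Bayes risks over finitely supported priors.

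The first lemma describes the source code. It is a standard use of types.

**Lemma 1.** *Let $0<s<1$ and $R'>r(s^2)$. Let $U^n$ be obtained from $Y^n$ by independent sign flips of probability $(1-s)/2$. There are $c>0$ and, for all large $n$, an encoder of rate $R'$ with the following property. For every $P$, the learner can simulate $((X_i,U_i)_{i\le n},T)$ to within $e^{-cn}$ in total variation.*

*Proof.* The type covering lemma [18] gives, for each joint type with mutual information $I$, a codebook of size at most $n^{O(1)}2^{nI}$. Every $y^n$ with the right marginal type has that joint type with some codeword.

The encoder draws $U^n$ and sends the joint type of $(Y^n,U^n)$. It also sends the index of a codeword having the same joint type with $Y^n$. Uniformly in $Y^n$, the mutual information of this type is below $(R'+r(s^2))/2$ except with exponentially small probability, and then the message fits.

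Given $Y^n$, the $X_i$ are independent, with laws depending only on $Y_i$. So the law of the multiset of triples $(X_i,Y_i,U_i)$ is unchanged when $U^n$ is replaced by the codeword. The learner shuffles its pairs and reads $T$ from the joint type. ∎

As with any symmetric label noise [19], $\mathbb E[Ug(X)]=s\nu(g)$. Running a minimax learner on the pairs $(X_i,U_i)$ therefore gives
$$\Delta_n(R;\mathcal G)\le s^{-1}\Delta_n(\mathcal G)+e^{-cn},\qquad 0<s<1-2D(R),\tag{6}$$
for all large $n$, uniformly in $\mathcal G$. We call this the *separated scheme*.

The next lemma regularizes an arbitrary encoder.

**Lemma 2.** *Let $A$ be a finite subset of a Euclidean ball of radius $\sqrt n$, and let $\beta>0$. Then $A$ has a partition into at most $1+e^{\beta n}\ln|A|$ cells with the following property. If $\mathbf y$ is uniform on a cell and $a=\mathbb E\mathbf y$, then*
$$\Pr\big(|\langle\mathbf y-a,v\rangle|\ge t\big)\le6e^{-\beta t^2/2}\qquad(\|v\|\le1,\ t\ge0).\tag{7}$$

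*Proof.* Let $\operatorname{rad}(B)$ be the radius of the smallest ball containing $B$. Choose a nonempty $B\subseteq A$ maximizing $\ln|B|-\beta\operatorname{rad}(B)^2$, and let $z$ be the center of its ball. Comparison with $A$ gives $|B|\ge e^{-\beta n}|A|$.

For a unit vector $v$, let $B'=\{y\in B:\langle y-z,v\rangle\ge t\}$. Every $y\in B'$ satisfies $\|y-z-tv\|^2\le\operatorname{rad}(B)^2-t^2$. Maximality gives $|B'|\le e^{-\beta t^2}|B|$. Integrating this tail gives $\|a-z\|\le\beta^{-1/2}$. Then (7) follows from $(t-\beta^{-1/2})_+^2\ge t^2/2-1/\beta$.

Now remove $B$ and repeat. After $j$ steps, at most $|A|\exp(-je^{-\beta n})$ points remain. ∎

We turn to the comparison of experiments. Let $\sigma$ be a random variable on a finite set. A *$b$-weak observation* is a finite-valued random variable $\omega$ with conditional law $p(\omega)(1+f(\sigma,\omega))$, where $p$ is a probability distribution and $|f|\le b$. Its *kernel* is
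$$K_\omega(\sigma,\sigma')=\mathbb E_p[f(\sigma,\cdot)f(\sigma',\cdot)].$$
Different observations have their own $p$ and $f$, and are conditionally independent given $\sigma$. For a collection $\mathcal C$ of observations, $K_{\mathcal C}$ is the sum of their kernels.

Put $\sigma^0=\sigma$. Let $\sigma^1,\dots,\sigma^k$ be independent draws from the posterior given $\mathcal C$, and let $\langle\cdot\rangle$ denote the average over these draws. For $\lambda>0$ and a function $u(\sigma^0,\dots,\sigma^k)$ with $|u|\le b$, set
$$\Psi(\mathcal C)=\mathbb E\ln\langle e^{\lambda u}\rangle .$$

**Lemma 3.** *Let $\mathcal A,\mathcal B$ be disjoint collections, each of at most $n$ $b$-weak observations, and let $kb\le1/4$. Suppose that, for the posterior given any $\mathcal C\subseteq\mathcal A\cup\mathcal B$,*
$$\Pr\big(|K_{\mathcal A}(\sigma^0,\sigma^1)-K_{\mathcal B}(\sigma^0,\sigma^1)|>\kappa\big)\le\eta .$$
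*Then, for an absolute constant $C$,*
$$|\Psi(\mathcal A)-\Psi(\mathcal B)|\le Ck^2\big(\kappa+nb^2\eta e^{4\lambda b}+knb^3\big).\tag{8}$$

*Proof.* Let $\langle\cdot\rangle_\lambda$ be the posterior average reweighted by $e^{\lambda u}$. Adding an observation $\omega\notin\mathcal C$ reweights the draws by $F=\prod_{j=1}^k(1+f_j)$, where $f_j=f(\sigma^j,\omega)$. It therefore changes $\Psi$ by $\mathbb E[\ln\langle F\rangle_\lambda-\ln\langle F\rangle_0]$. Taylor expansion gives
$$\ln\langle F\rangle_\lambda=\Big\langle\sum_jf_j\Big\rangle_\lambda+\Big\langle\sum_{j<l}f_jf_l\Big\rangle_\lambda-\frac12\Big\langle\sum_jf_j\Big\rangle_\lambda^2+O(k^3b^3),$$
with indices running from $1$ to $k$. Average over $\omega\sim p\,(1+f_0)$, using $\mathbb E_pf_j=0$. This gives $\mathbb E\ln\langle F\rangle_\lambda=H_\lambda(K_\omega,\mathcal C)+O(k^3b^3)$, where
$$H_\lambda(K,\mathcal C)=\mathbb E\Big[\sum_jK(\sigma^0,\sigma^j)+\sum_{j<l}K(\sigma^j,\sigma^l)-\frac12\sum_{j,l}K(\sigma^j,\tilde\sigma^l)\Big].$$
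Here $(\sigma^j)$ and $(\tilde\sigma^j)$ are two independent $k$-tuples drawn from $\langle\cdot\rangle_\lambda$.

Adding $\omega$ changes the conditional law of these tuples by a factor $1+O(kb)$. Since $|K_\omega|\le b^2$, it changes $H_\lambda(K_\omega,\cdot)$ by $O(k^3b^3)$. Thus, whether or not $\omega\in\mathcal C$,
$$\Psi(\mathcal C\cup\{\omega\})-\Psi(\mathcal C\setminus\{\omega\})=(H_\lambda-H_0)(K_\omega,\mathcal C)+O(k^3b^3).\tag{9}$$

Let $\mathcal C_t$ contain each member of $\mathcal A$ with probability $t$ and each member of $\mathcal B$ with probability $1-t$, independently. The derivative of $\mathbb E\Psi(\mathcal C_t)$ is the sum of the expected increments (9) over $\mathcal A$, minus their sum over $\mathcal B$. Since $H_\lambda$ is linear in $K$,
$$\frac d{dt}\mathbb E\Psi(\mathcal C_t)=\mathbb E(H_\lambda-H_0)(K_{\mathcal A}-K_{\mathcal B},\mathcal C_t)+O(nk^3b^3).$$
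Every term of $H_\lambda$ involves two distinct draws, counting $\sigma^0$ as a draw. At $\lambda=0$, any such pair has the law of $(\sigma^0,\sigma^1)$. Reweighting both tuples multiplies probabilities by at most $e^{4\lambda b}$. Finally, $|K_{\mathcal A}-K_{\mathcal B}|\le2nb^2$. Integration over $t$ gives (8). ∎

The last lemma is a standard PAC-Bayesian bound [17]. It converts $\Psi$ into an attainable payoff.

**Lemma 4.** *Let $\{\varphi_g\}$ be finitely many $[-1,1]$-valued functions of $Z$, with means $\nu(g)$ and sample means $\widehat\nu(g)$ over $m$ independent pairs. Fix $\Pi$, and draw $\widehat g$ from $\widehat\Pi\propto\Pi e^{\lambda\widehat\nu}$. Then*
$$\mathbb E\,\nu(\widehat g)\ge\lambda^{-1}\ln\Pi(e^{\lambda\nu})-\frac\lambda{2m}.$$

*Proof.* We have $\lambda\widehat\Pi(\widehat\nu)-\mathrm{KL}(\widehat\Pi\|\Pi)=\ln\Pi(e^{\lambda\widehat\nu})$. By convexity, the expectation of this is at least $\ln\Pi(e^{\lambda\nu})$. The Donsker–Varadhan inequality and Hoeffding's lemma give
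$$\mathbb E\big[\lambda\widehat\Pi(\widehat\nu-\nu)-\mathrm{KL}(\widehat\Pi\|\Pi)\big]\le\ln\mathbb E\,\Pi(e^{\lambda(\widehat\nu-\nu)})\le\frac{\lambda^2}{2m}.$$
Subtracting proves the claim. ∎

### B. Weakly dependent families

Call $\mathcal P$ *$\delta$-weak* if $\mathcal X$ is finite and, for a common $\mu$, its members have the form
$$P_\theta(x,y)=\tfrac12\mu(x)(1+y\theta(x)),\qquad|\theta|\le\delta.$$
Then $\nu(g)=\mu(\theta g)$, and all excess losses lie in $[0,\delta]$.

In the proofs of Proposition 1 and Theorem 1, $o(\cdot)$ refers to $\delta\to0$ and $n\to\infty$ with $R$ and $\epsilon$ fixed. It is uniform over $\mathcal X$, $\mu$, $\mathcal G$, the prior and the encoder.

We shall apply Lemma 3 with $k=\lceil\epsilon^{-2}\rceil$ to variables $\sigma$ that determine $\theta$. Let $\bar\theta$ be the average of $\theta^1,\dots,\theta^k$. Let $g_*$ maximize $\mu(\bar\theta g)$, and put $u=\mu(\theta^0g_*)$. Write $\Pi_{\mathcal C}$ for the law of $g_*$ given the observations $\mathcal C$. Write $V(\mathcal C)$ for the largest value of $\mathbb E\nu(\widehat g)$ attainable from them. Then
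$$\lambda^{-1}\mathbb E\ln\Pi_{\mathcal C}(e^{\lambda\nu})=\lambda^{-1}\Psi(\mathcal C)\ge\mathbb Eu\ge V(\mathcal C)-\epsilon\delta.\tag{10}$$
The first inequality is Jensen's. For the second, let $\theta_{\mathcal C}$ be the posterior mean. Conditionally on $\mathcal C$,
$$\mathbb Eu=\mathbb E\mu(\theta_{\mathcal C}g_*)\ge\mathbb E\max_g\mu(\bar\theta g)-\mathbb E\mu(|\bar\theta-\theta_{\mathcal C}|)\ge\max_g\mu(\theta_{\mathcal C}g)-\delta/\sqrt k .$$

The following proposition is the core of the converse.

**Proposition 1.** *Fix $\epsilon\in(0,1)$. Put $N=\min\{n,\lfloor(\rho+3\epsilon)n\rfloor\}$ and $\lambda=\epsilon^2n\delta$. Let $\theta$ have a finitely supported prior on a $\delta$-weak family. For every scheme of rate $R$ with output $\widehat g$, there is a distribution $\Pi$ on $\mathcal G$, depending on the data only through $(Z^N,T)$, such that*
$$\lambda^{-1}\mathbb E\ln\Pi(e^{\lambda\nu})\ge\mathbb E\nu(\widehat g)-\epsilon\delta-o(\delta).\tag{11}$$

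*Proof.* By fixing the best value of any common or encoder randomness, we may assume that the encoder is deterministic.

*Step 1: refining the encoder.* Apply Lemma 2, with $\beta=\epsilon/4$, to each level set of $(J,T)$ in $\{-1,1\}^n$. Let $B$ be the cell containing $Y^n$. Call a cell *small* if $|B|<2^{n(1-R-\epsilon)}$. Every label sequence has probability at most $2^{-n}e^{\delta n}$, so
$$\Pr(B\text{ is small})\le(n+1)(1+ne^{\beta n})e^{\delta n}2^{-\epsilon n}=o(1).$$
Suppose $B$ is not small, and let $a$ be its mean. Subadditivity of entropy and convexity of (2) give
$$n(1-R-\epsilon)\le\log_2|B|\le\sum_i\big(1-r(a_i^2)\big)\le n\big(1-r(\|a\|^2/n)\big).$$
Hence $\|a\|^2\le(\rho+2\epsilon)n$. Set $N_B=\lfloor\|a\|^2\rfloor\le N$. For small cells set $N_B=0$.

*Step 2: the two experiments.* Given $T$, draw $\tilde Y^n$ uniformly among the sequences with sum $T$, independently of everything else. Then draw $\tilde X_i\sim P_\theta(\cdot\mid\tilde Y_i)$ independently. Given $\theta$, the sample $\tilde Z^n$ is i.i.d. from $P_\theta$, and its label sum is $T$.

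Condition on $(B,\tilde Y^n)$, and take $\sigma=(\theta,\mathbf y)$ with $\mathbf y=Y^n$. The probability of a label sequence depends on the sequence only through its sum. So $\mathbf y$ is uniform on $B$ and independent of $\theta$.

Let $\mathcal A=(X_i)_{i\le n}$ and $\mathcal B=(\tilde X_i)_{i\le N_B}$. Since
$$P_\theta(x\mid y)=\mu(x)\Big(1+\frac{y(\theta(x)-\mu(\theta))}{1+y\mu(\theta)}\Big),$$
these observations are $b$-weak with $b=3\delta$. Their kernels satisfy
$$(K_{\mathcal A}-K_{\mathcal B})(\sigma^0,\sigma^1)=\operatorname{Cov}_\mu(\theta^0,\theta^1)\big(\langle\mathbf y^0,\mathbf y^1\rangle-N_B\big)+O(n\delta^3).\tag{12}$$

*Step 3: concentration of the overlap.* Let $B$ be a cell that is not small, and fix $\mathcal C\subseteq\mathcal A\cup\mathcal B$. Write
$$\langle\mathbf y^0,\mathbf y^1\rangle-\|a\|^2=\langle\mathbf y^0-a,\mathbf y^1\rangle+\langle\mathbf y^1-a,a\rangle .$$
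The second term is controlled by (7), because $\mathbf y^1$ is uniform on $B$ and $\|a\|\le\sqrt n$.

For the first term, consider the reference law under which the observations follow their distributions $p$, independently of $\sigma^0$, while $\sigma^1$ is generated from them by the same posterior kernel. Under this law $\mathbf y^0$ is independent of $\mathbf y^1$, so (7) applies. The density of the true law with respect to the reference law has second moment at most $(1+b^2)^{2n}$. By Cauchy–Schwarz,
$$\Pr\big(\big|\langle\mathbf y^0,\mathbf y^1\rangle-\|a\|^2\big|>2\tau n\big)\le\eta:=9\exp(nb^2-\beta\tau^2n/4).\tag{13}$$

Take $\tau^2=\delta+n^{-1/2}$. Then $\eta e^{4\lambda b}\le9\exp(21n\delta^2-\beta\tau^2n/4)=o(1)$. By (12), Lemma 3 applies with $\kappa=\delta^2(2\tau n+1)+O(n\delta^3)$. It gives
$$|\Psi(\mathcal A)-\Psi(\mathcal B)|=o(n\delta^2)=o(\lambda\delta).$$

*Step 4: removing the conditioning.* Always $|\Psi|\le\lambda\delta$, so the small cells contribute $o(\lambda\delta)$. Since $B$ determines $J$, the average of $V(\mathcal A)$ is at least $\mathbb E\nu(\widehat g)$. By (10), inequality (11) holds for $\Pi_{\mathcal B}$.

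The distribution $\Pi_{\mathcal B}$ is a function of $(N_B,T,\tilde Z^N)$. Given $T$, the cell $B$ is independent of $(\theta,\tilde Z^n)$. Put $\Pi=\mathbb E[\Pi_{\mathcal B}\mid T,\tilde Z^N]$. By concavity of the logarithm, (11) holds for $\Pi$ as well. Finally, $(\theta,\tilde Z^N,T)$ has the same law as $(\theta,Z^N,T)$. ∎

We can now state the exchange rate between bits and examples.

**Theorem 1.** *For $R\in(0,1]$ and $0<\epsilon<\rho(R)$ there is $\delta_0=\delta_0(R,\epsilon)>0$ with the following property. If $\delta\le\delta_0$ and $n\delta^2\ge1/\delta_0$, then for every $\delta$-weak family $\mathcal P$ and every class $\mathcal G$,*
$$\Delta_{\lceil(\rho+\epsilon)n\rceil}(\mathcal G,\mathcal P)-\epsilon\delta\ \le\ \Delta_n(R;\mathcal G,\mathcal P)\ \le\ \Delta_{\lfloor(\rho-\epsilon)n\rfloor}(\mathcal G,\mathcal P)+\epsilon\delta .$$

*Proof.* *Converse.* Fix a prior and a scheme. We first remove $T$ from Proposition 1.

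Put $T'=\sum_{i>N}Y_i$, which is independent of $Z^N$ given $\theta$, and write $\Pi=\Pi_{T'}$. Let $\bar\Pi=\sum_t\Pr(T'=t)\Pi_t$. This depends only on $Z^N$. The Donsker–Varadhan inequality, applied given $(\theta,Z^N)$, yields
$$\mathbb E\ln\bar\Pi(e^{\lambda\nu})\ge\mathbb E\ln\Pi(e^{\lambda\nu})-I(\theta;T').$$
The law of $T'$ depends only on $\mu(\theta)\in[-\delta,\delta]$. Rounding this number to a grid of mesh at most $n^{-1/2}$ costs at most $2$ nats of divergence. Comparison with the uniform mixture over the grid gives
$$I(\theta;T')\le2+\ln(2\delta\sqrt n+2).$$
This is $o(\lambda\delta)$ as $n\delta^2\to\infty$.

Apply Lemma 4 to $\bar\Pi$, with $\varphi_g=yg(x)$ and $m=\lceil\epsilon n\rceil$ fresh pairs. The resulting learner uses at most $(\rho+5\epsilon)n$ uncompressed pairs. Its payoff is at least $\mathbb E\nu(\widehat g)-\frac32\epsilon\delta-o(\delta)$. So its Bayes excess loss exceeds that of the scheme by at most $\epsilon\delta$. Apply the minimax theorem, and replace $\epsilon$ by $\epsilon/5$.

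*Achievability.* Choose $s,\alpha>0$ with $\alpha+r(s^2)<R$ and $(1-\alpha)s^2>\rho-\epsilon$. The encoder sends $m=\lceil\alpha n\rceil$ labels verbatim and uses Lemma 1 on the rest.

Fix a prior and take $\sigma=\theta$. Let $\mathcal A$ consist of the $n-m$ noisy pairs, and $\mathcal B$ of $\lfloor(n-m)s^2\rfloor$ independent clean pairs. Take $p$ to be $\mu$ times the uniform distribution. A noisy pair has kernel $s^2\mu(\theta\theta')$, and a clean pair has kernel $\mu(\theta\theta')$. So Lemma 3 applies with $b=\delta$, $\kappa=\delta^2$ and $\eta=0$.

With $\lambda=\epsilon\alpha n\delta$, inequalities (8) and (10) give
$$\lambda^{-1}\mathbb E\ln\Pi_{\mathcal A}(e^{\lambda\nu})\ge V(\mathcal B)-\epsilon\delta-o(\delta).$$
Lemma 4, applied to the $m$ verbatim pairs, costs a further $\epsilon\delta/2$ in payoff. The simulation error in Lemma 1 costs $o(\delta)$. The encoder does not depend on the prior, so the minimax theorem completes the proof. ∎

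Theorem 1 places no bound on the size of $\mathcal X$, $\mathcal G$ or $\mathcal P$. Some restriction on the dependence is needed: if $Y=g(X)$ for a member of a small class, then a short hash lets the learner recover every label.

The theorem gives sharp distribution-free results for classes that grow with $n$. Let $\Phi$ be the standard normal distribution function, and put $c_\infty=\max_{z>0}z\Phi(-z)=0.16997\ldots$. For the class $\mathcal G_d$ of all classifiers on $d$ points, it is proved in [9] that $\Delta_n(\mathcal G_d)\sim c_\infty\sqrt{d/n}$ whenever $n/d\to\infty$.

**Corollary 1.** *Fix $R\in(0,1]$.*

*(a) If $d\to\infty$ and $d=o(n)$, then $\Delta_n(R;\mathcal G_d)\sim c_\infty\sqrt{d/(\rho n)}$.*

*(b) If $M\to\infty$ and $\ln M=o(n)$, then the supremum of $\Delta_n(R;\mathcal G)$ over all classes of $M$ classifiers is asymptotic to $\sqrt{\ln M/(2\rho n)}$.*

*Proof.* The upper bounds follow from (6). For (b) we also use that empirical risk minimization has excess loss at most $\frac12\mathbb E\max_g(\widehat\nu-\nu)(g)\le\sqrt{\ln M/(2n)}$. For the lower bounds we apply Theorem 1, with $N=\lceil(\rho+\epsilon)n\rceil$ clean pairs.

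(a) Let $\mu$ be uniform, and let $\theta$ be uniform on $\{\pm\delta\}^d$ with $\delta=z\sqrt{d/(\rho n)}$. The Bayes rule takes a majority vote at each point. By the central limit theorem, its excess loss is $\delta\big(\Phi(-z\sqrt{1+\epsilon/\rho})+o(1)\big)$. Let $\epsilon\to0$ and optimize over $z$.

(b) Let $\mu$ be uniform on $\{-1,1\}^M$, and let $g_j(x)=x_j$. Take $\theta=\delta g_j$ with $j$ uniform and $\delta=z\sqrt{2\ln M/(\rho n)}$, where $z<1$. Choose $\epsilon$ and $z'$ so that $z^2(1+\epsilon/\rho)<z'<1$.

The log-likelihood ratio of the true distribution against $\theta=0$ has mean $(1+o(1))N\delta^2/2$ and variance $O(\ln M)$. It is therefore below $z'\ln M$ with probability $1-o(1)$. Hence any rule identifies $j$ with probability at most $o(1)+M^{z'-1}$. Each wrong answer costs $\delta/2$. Let $\epsilon\to0$ and then $z\to1$. ∎

### C. Distribution-free learning

We now allow an arbitrary VC class and all distributions. The achievability proof must show that strongly dependent distributions are no harder than weakly dependent ones, even though $\mu$ is unknown.

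We use the following facts about a class of VC dimension $d$ [20], writing $C_d$ for constants that depend only on $d$.

- Its $L_2(Q)$ covering numbers at scale $t<1$ are at most $C_dt^{-2d}$, for every $Q$. By Dudley's entropy bound, $\mathbb E\|W_{\mu,\rho}\|_{\mathcal G}^2\le C_d/\rho$.
- Boolean combinations of a bounded number of its members form a Glivenko–Cantelli class, uniformly in $P$.

We also use the maximal inequality of [21]. Consider a countable class bounded by $2$, with covering numbers at most $C_dt^{-4d}$ for every $Q$. The expected supremum of its empirical process on $m$ samples is at most $C_d$. If its $L_2(P)$ radius is at most $t\le1/2$, this bound improves to $C_dt\sqrt{\ln(1/t)}+o(1)$ as $m\to\infty$, uniformly over such classes and $P$.

**Theorem 2.** *For every class $\mathcal G$ of finite VC dimension and every $R\in(0,1]$,*
$$\lim_{n\to\infty}\sqrt n\,\Delta_n(R;\mathcal G)=\Gamma(\mathcal G,\rho(R)).$$
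*The limit is approached by encoders that do not depend on $\mathcal G$.*

*Proof.* *Converse.* Fix $\mu$ with finite support $S$, and a finitely supported prior on signed measures $\nu$ on $S$. Put $\vartheta=d\nu/d\mu$, and use the distributions $P_\theta$ with $\theta=\vartheta/\sqrt n$. They form a $\delta$-weak family with $\delta=L/\sqrt n$, where $L$ does not depend on $n$.

Consider the experiment consisting of $(Z^N,T)$ and $\lceil\epsilon n\rceil$ fresh pairs, with $N$ as in Proposition 1. By that proposition and Lemma 4, for large $n$, the quantity $\sqrt n\Delta_n(R;\mathcal G)+\epsilon L$ is at least the Bayes risk of this experiment for the loss $\ell(\nu,\cdot)$.

Put $\rho'=\min\{1,\rho+3\epsilon\}$. The experiment contains $(\rho'+\epsilon+o(1))n$ pairs, together with the sum of $(1-\rho'+o(1))n$ other labels. Its log-likelihood ratios therefore converge to those of the Gaussian shift experiment with information form
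$$(\rho'+\epsilon)\mu(\vartheta^2)+(1-\rho')\mu(\vartheta)^2 .$$
The parameter set is finite, so the Bayes risks converge, and their limit is continuous in the form.

As $\epsilon\to0$, the form tends to $\rho\operatorname{Var}_\mu(\vartheta)+\mu(\vartheta)^2$. By (3), this is the information form of the observation $\nu+W_{\mu,\rho}$. Taking suprema over the prior and over $\mu$ proves the lower bound.

*Achievability.* Fix $s>0$ and $\alpha\in(0,1/2)$ with $\alpha+r(s^2)<R$. Fix $\epsilon\in(0,1/12)$, and abbreviate $\Sigma_\mu=\Sigma_{\mu,s^2}$. Split the sample into two pilots of size $m=\lfloor\alpha n\rfloor$ and a main part of size $N=n-2m$.

The encoder sends the labels of the second pilot verbatim and applies Lemma 1 to the main part. We may ignore the exponentially small simulation error. All $o(1)$ terms below are uniform in $P$. The learner proceeds in four steps.

*Step 1: reduction to finitely many unknowns.* Let $\mu_1$ be the empirical distribution of the inputs in the first pilot. Choose a smallest $\epsilon$-net of $\mathcal G$ in $L_2(\mu_1)$. It partitions $\mathcal X$ into at most $q=q(d,\epsilon)$ atoms. Let $\mu_0$ be uniform on a set containing one point of each atom, and put
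$$\mu'=(1-\epsilon^2)\mu_1+\epsilon^2\mu_0 .$$
Let $\Lambda v$ be the function obtained by averaging $v$ over each atom under $\mu'$.

With probability $1-o(1)$, two things hold. The atom probabilities of $\mu$ and $\mu'$ differ by at most $3\epsilon^2$ in total, and $\mu((g-g')^2)\le\mu_1((g-g')^2)+\epsilon^2$ for all $g,g'$. If $g_0$ is the net point nearest to $g$, then $\Lambda g_0=g_0$ and $\mu'((g-g_0)^2)\le5\epsilon^2$. So on this event
$$\|g-\Lambda g\|_{L_2(\mu)}\le\|g-g_0\|_{L_2(\mu)}+\|\Lambda(g-g_0)\|_{L_2(\mu)}\le(\sqrt2+\sqrt{17})\epsilon<6\epsilon .$$

Let $\widehat\nu$ be the empirical version of $\nu$ on the second pilot, and define
$$\nu'(v)=\widehat\nu(v-\Lambda v)+\nu(\Lambda v).$$
This is a signed measure on the finite set $S$ formed by the support of $\mu'$ and the inputs of the second pilot. It satisfies $(\nu'-\nu)(g)=(\widehat\nu-\nu)(g-\Lambda g)$.

Since $\Lambda$ is a Markov kernel, $\|\Lambda v\|_{L_2(Q)}\le\|v\|_{L_2(Q\Lambda)}$. Thus the class $\{y(g-\Lambda g)(x)\}$ has covering numbers at most $C_dt^{-4d}$. The maximal inequality, applied given the first pilot, yields
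$$\sqrt n\,\mathbb E\|\nu'-\nu\|_{\mathcal G}\le C_d\,\epsilon\sqrt{\ln(1/\epsilon)/\alpha}+o(1).\tag{14}$$

*Step 2: estimation on the atoms.* For $v$ constant on atoms, the learner computes
$$A(v)=\frac1{\sqrt N}\sum_{i\in\text{main}}\Big[\frac{U_i}s\big(v(X_i)-\mu_1(v)\big)+Y_i\,\mu_1(v)\Big].$$
This uses the labels only through their sum. Given the pilots, the summands are i.i.d. and bounded, with mean $\nu(v)$. Writing $c=\mu_1(v)$, their second moment is
$$s^{-2}\mu((v-c)^2)+c^2+2c(\mu(v)-c).$$
Their variance is therefore $\Sigma_{\mu_1}(v)-\widehat\nu(v)^2+o(1)$ in probability, uniformly over $|v|\le1$.

Put $\Sigma^*=\Sigma_{\mu'}/(1-\epsilon^2)$. The form $\Sigma_\mu(v)$ is concave in $\mu$, so
$$\Sigma^*(v)-\Sigma_{\mu_1}(v)+\widehat\nu(v)^2\ge\epsilon^2\mu_0(v^2).$$
The learner adds to $A$ an independent centered Gaussian vector whose covariance is the left-hand side. Call the result $A'$.

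Given the pilots, the law of $A'-\sqrt N\nu$ on the atoms is within $o(1)$ in total variation of the centered Gaussian law with covariance $\Sigma^*$, in probability. To see this, pass to subsequences along which the covariances converge, and apply the central limit theorem for bounded triangular arrays in dimension at most $q$. Convolution with a uniformly nondegenerate Gaussian then turns weak convergence into convergence in total variation.

*Step 3: simulation of the Gaussian problem.* Let $\mu''=(1-\epsilon^2)\mu'+\epsilon^2\,\mathrm{Unif}(S)$. The map $\Lambda$ preserves $\mu'$-means and does not increase $\mu'$-variances. Together with concavity, this gives
$$\Sigma^*(\Lambda v)\le\Sigma^*(v)\le(1-\epsilon^2)^{-2}\Sigma_{\mu''}(v).$$
The learner forms the signed measure $v\mapsto\sqrt N\,\widehat\nu(v-\Lambda v)+A'(\Lambda v)$ on $S$. It adds independent Gaussian noise whose covariance is the difference of the two outer forms above, and multiplies the sum by $1-\epsilon^2$. The result is
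$$\zeta=(1-\epsilon^2)\sqrt N\,\nu'+W' .$$
Given the pilots, $\nu'$ is fixed, and the law of $W'$ is within $o(1)$ in total variation of that of $W=W_{\mu'',s^2}$, in probability.

The conditional second moment of $\|W'\|_{\mathcal G}$ is bounded independently of $n$ and $P$. Indeed, $W'$ is the sum of a part with at most $q$ coordinates of bounded variance and a Gaussian part whose covariance is dominated by that of $W$.

*Step 4: the decision.* Take a rule $\phi$ for the noise $W$ with maximal risk at most $\Gamma(\mathcal G,s^2)+\epsilon$. Modify it to return a maximizer of $\zeta(g)$ whenever $\ell(\zeta,\phi(\zeta))>M$.

By (1), the modification increases the loss by at most $(2\|W\|_{\mathcal G}-M)_+\le\|W\|^2_{\mathcal G}/M$. For $M=M(d,s,\epsilon)$ large enough, the risk increases by at most $\epsilon$. The loss of the modified rule never exceeds $M$ plus the $\|\cdot\|_{\mathcal G}$-norm of the noise. By Cauchy–Schwarz, replacing $W$ by $W'$ therefore changes its risk by $o(1)$.

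The learner applies the modified rule to $\zeta$. By (1) and (14),
$$\limsup_n\sqrt n\,\Delta_n(R;\mathcal G)\le\frac{\Gamma(\mathcal G,s^2)+2\epsilon}{(1-\epsilon^2)\sqrt{1-2\alpha}}+C_d\,\epsilon\sqrt{\ln(1/\epsilon)/\alpha}.$$
Let $\epsilon\to0$, then $\alpha\to0$, and finally $s^2\uparrow\rho(R)$, using (5). ∎

In (3), compression inflates the variance by $1/\rho$ in every direction except the constant function. That direction is exempt because the encoder can report the label count at zero rate. The next theorem bounds what this one direction is worth.

Call $\mathcal G$ *odd* if for every $x$ there is $\bar x$ with $g(\bar x)=-g(x)$ for all $g\in\mathcal G$. Classes of homogeneous halfspaces on $\mathbb R^d\setminus\{0\}$, with ties broken antisymmetrically, are odd.

**Theorem 3 (Separation).** *If $\mathcal G$ has VC dimension $d$, with $1\le d<\infty$, then for every $R\in(0,1]$,*
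$$\frac{1-5/\sqrt d}{1-2D(R)}\ \le\ \lim_{n\to\infty}\frac{\Delta_n(R;\mathcal G)}{\Delta_n(\mathcal G)}\ \le\ \frac1{1-2D(R)} .$$
*The upper bound is achieved by the separated scheme. It is an equality if $\mathcal G$ is odd.*

*Proof.* By Theorem 2, the limit equals $\Gamma(\mathcal G,\rho)/\Gamma(\mathcal G,1)$. Restricting to a shattered set and using [9] gives $\Gamma(\mathcal G,1)\ge c_\infty\sqrt d$. The upper bound follows from (6).

Let $\xi$ be an independent standard normal variable. By (3), $W_{\mu,1}$ has the same law as $\sqrt\rho\,W_{\mu,\rho}+\sqrt{1-\rho}\,\xi\mu$. Regard the second term as part of the signal. Then (1) gives
$$\gamma(\mu,1)\le\sqrt\rho\,\gamma(\mu,\rho)+\sqrt{2/\pi}\,\|\mu\|_{\mathcal G}.\tag{15}$$
Since $\|\mu\|_{\mathcal G}\le1$ and $\sqrt{2/\pi}<5c_\infty$, the lower bound follows.

Now let $\mathcal G$ be odd. Let $\mu^{\rm s}$ be the average of $\mu$ and its image under $x\mapsto\bar x$, so that $\|\mu^{\rm s}\|_{\mathcal G}=0$. Put $v_-(x)=(v(x)-v(\bar x))/2$, and transform an observation $\zeta$ into $v\mapsto\zeta(v_-)$.

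This transformation preserves the values of the signal on $\mathcal G$. The transformed noise has variance $\mu(v_-^2)\le\mu^{\rm s}(v^2)$. Hence $\gamma(\mu,1)\le\gamma(\mu^{\rm s},1)$. Applying (15) to $\mu^{\rm s}$ gives $\Gamma(\mathcal G,1)\le\sqrt\rho\,\Gamma(\mathcal G,\rho)$. ∎

A correction for small $d$ is unavoidable. For the class of the two constant classifiers, the count $T$ suffices and compression costs nothing.

The same results settle the problem for noisy channels.

**Corollary 2.** *Let $\mathcal G$ be as in Theorem 3. Suppose the encoder has $n$ uses of a discrete memoryless channel of capacity $C\in(0,1)$. Then $\sqrt n$ times the minimax excess loss converges to $\Gamma(\mathcal G,\rho(C))$. For a binary symmetric channel, no code improves asymptotically on uncoded labels by more than the factor $1-5/\sqrt d$, and none improves on them at all if $\mathcal G$ is odd.*

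*Proof.* Achievability follows from channel coding with exponentially small error, together with (5).

For the converse we use the reverse Shannon theorem [22]. It states that common randomness and $n(C+\epsilon)$ bits simulate $n$ channel uses, with failure probability tending to zero uniformly in the input. The converse in Theorem 2 uses only distributions under which all excess losses are $O(n^{-1/2})$, so the failure event is negligible. Let $\epsilon\to0$ and use (5).

For crossover probability $p<1/2$ we have $D(C)=p$. Uncoded labels achieve $\Delta_n(\mathcal G)/(1-2p)$, and Theorem 3 applies. ∎

This is a counterpart, for learning, of the optimality of uncoded transmission of a binary source under Hamming distortion [23].

### D. General losses and label alphabets

The method of Proposition 1 extends to the decision-theoretic formulation used in [1]. Let $\mathcal X$ and $\mathcal Y$ be finite, and let $\mathcal F$ be any finite class of losses $\mathcal X\times\mathcal Y\to[0,1]$. Let $P$ have a finitely supported prior on distributions $(1+\theta)P_0$, where $P_0$ is a fixed positive product distribution and $|\theta|\le\delta$. Any rate $R>0$ is now allowed.

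In a *memoryless scheme of rate $R$*, the encoder chooses a test channel $Q$, possibly at random, using only the type $\mathsf T$ of $Y^n$. The channel has at most $|\mathcal Y|^2+2$ outputs and satisfies $I(\mathsf T,Q)\le R$. The learner receives $X^n$, the channel output $U^n$, and the joint type of $(Y^n,U^n)$. By the proof of Lemma 1, a vector quantizer implements such a scheme at any rate above $R$.

**Theorem 4.** *Fix $\epsilon\in(0,1)$. Let $\delta$ be small enough and $n$ large enough, depending only on $\epsilon$ and $|\mathcal Y|$. For every scheme of rate $R$ there is a memoryless scheme of rate $R+\epsilon$ which, given $\lceil\epsilon n\rceil$ additional uncompressed pairs, has Bayes expected loss at most $2\epsilon\delta$ larger.*

*Proof.* Put $L_0=\min_{\mathcal F}P_0(f)$. A loss with $P_0(f)>L_0+2\delta$ is worse than the $P_0$-minimizer under every admissible $P$, so we discard it. The remaining payoffs $L_0-P(f)$ have absolute value at most $b=3\delta$. Define $u$ by selecting the best $f$ for the average of $k$ posterior draws. Then (10) holds with the same proof. Keep $k$, $\lambda$, $\beta$ and $\tau$ as in Proposition 1.

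Identify each label sequence with its indicator vector in $\mathbb R^{n|\mathcal Y|}$, which has norm $\sqrt n$. Apply Lemma 2 to the level sets of $(J,\mathsf T)$. Given $\mathsf T$, the sequence $Y^n$ is uniform on its type class. So with probability $1-o(1)$, its cell $B$ occupies at least a fraction $2^{-n(R+\epsilon/2)}$ of that class. On the other cells we use a constant channel, at a cost of $o(\delta)$.

Let $a_i$ be the law of the $i$th label under the uniform distribution on $B$. The $a_i$ average to $\mathsf T$. By subadditivity, their average entropy is at least $H(\mathsf T)-R-\epsilon$. By Carathéodory's theorem, some distribution on at most $|\mathcal Y|^2+2$ of these vectors has the same averages of $aa^{\top}$ and of $H(a)$. Regard it as the distribution of the posterior of $Y$ given $U$. This defines a channel $Q$ with $I(\mathsf T,Q)\le R+\epsilon$.

Draw $\tilde Y^n$ uniformly from the type class, with corresponding inputs $\tilde X^n$ and channel output $U^n$. Let $\tilde B$ be the set of sequences having the same joint type with $U^n$ as $\tilde Y^n$. Given $(B,U^n,\tilde B)$, the variables $\theta$, $Y^n$ and $\tilde Y^n$ are independent, and the last two are uniform on $B$ and $\tilde B$.

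Let $\tilde a_i$ be the conditional type of the label given the symbol $U_i$. The uniform law on $\tilde B$ is the product of the $\tilde a_i$, conditioned on an event of probability $n^{-O(1)}$. By Hoeffding's inequality, it satisfies (7) with an extra polynomial factor. With probability $1-o(1)$, the joint type is within $o(1)$ of $\mathsf T\times Q$, and then
$$\sum_i\tilde a_i\tilde a_i^{\top}=\sum_ia_ia_i^{\top}+o(n).\tag{16}$$

Take $\sigma=(\theta,Y^n,\tilde Y^n)$, $\mathcal A=X^n$ and $\mathcal B=\tilde X^n$. These observations are $b$-weak. The kernel $K_{\mathcal A}$ is a linear combination of the counts $\#\{i:y_i^0=y,\ y_i^1=y'\}$. Its coefficients depend only on $(\theta^0,\theta^1)$ and are bounded by $b^2$. The kernel $K_{\mathcal B}$ is the same combination of the counts for $\tilde Y^n$.

Each count is an inner product of indicator vectors. The proof of (13) places it within $2\tau n$ of the corresponding matrix entry in (16). The extra polynomial factor is harmless, because $\tau^2n\ge\sqrt n$. Lemma 3 now gives $|\Psi(\mathcal A)-\Psi(\mathcal B)|=o(\lambda\delta)$.

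Given $\mathsf T$, the cell $B$ is independent of $(\theta,\tilde X^n,\tilde Y^n)$. So the second experiment is a memoryless scheme. By (10) and Lemma 4, its expected loss exceeds that of the original scheme by at most $\frac32\epsilon\delta+o(\delta)$. ∎

Two questions remain open. Theorems 2 and 3 fix the class before letting $n\to\infty$. For classes that grow with $n$, we have proved the exchange rate only for weak families and in the two cases of Corollary 1. For general losses or larger label alphabets, the least favorable distributions need not be close to independence, so Theorem 4 does not by itself give the distribution-free trade-off.
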